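# A Short Proof of the Three-partition Flow Cover Inequalities for Constant Capacity Fixed-charge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three-partition flow cover inequalities are cutting planes for fixed-charge network flow problems in which all arcs have the same capacity. Atamtürk, Gómez and Küçükyavuz associate two types of inequality with every minimal three-partition flow cover, and prove each type valid by two rounds of superadditive lifting. We give a short, self-contained proof of their theorem. The arc flows are laid end to end on the real line, each term of the inequality is bounded by an integral of a periodic 0–1 function, and the integrals telescope. One calculation covers both types, with the flow balance constraints written as equations or as upper bounds.

**Keywords:** integer programming, fixed-charge network flow, flow cover, three-partition, valid inequalities.

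## 1 Introduction

In distribution and communication networks, a link must often be paid for before it can carry any flow. The *capacitated fixed-charge network flow* problem (CFNF) models this with a binary variable $x_j$ and a flow $y_j$ on each arc $j$ of a digraph $(V,A)$. With a common arc capacity $c>0$, node demands $d_i$ and cost vectors $p,q$, the problem is

$$
\begin{aligned}
\min\ & py+qx\\
\text{s.t. } & \sum_{j \text{ entering } i} y_j-\sum_{j \text{ leaving } i} y_j=d_i, && i\in V,\\
& 0\le y_j\le cx_j,\quad x_j\in\{0,1\}, && j\in A.
\end{aligned}
$$

The classical cutting planes for CFNF are the flow cover inequalities [10, 11], which involve a single cut of the network. Their strengthening by superadditive lifting is studied in [4], and their relation to mixed-integer rounding in [7]. Inequalities for paths are given in [3], and partition inequalities for network design are surveyed in [2]. Günlük and Pochet [5] combine rounding inequalities from several rows by *mixing*; see [12] for a recent treatment.

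Atamtürk, Gómez and Küçükyavuz [1] extend flow covers to partitions of the nodes into three sets. Their main result [1, Theorem 1] is the validity of two types of three-partition flow cover inequalities. Their proof, the only one we know of, fixes variables, applies a lifted flow cover inequality, and then lifts twice for each type. It computes four lifting functions, two of which must be replaced by superadditive lower bounds.

Here we prove the same theorem by applying one elementary estimate three times and adding. The proof has no case analysis and uses no earlier result on flow covers, lifting, rounding or mixing. Its basic device, placing lengths end to end and reading them modulo a period, is familiar from Madow's systematic sampling [8] and McNaughton's wrap-around rule [9]. We do not revisit the facet conditions of [1].

Section 2 proves the estimate, and Section 3 deduces the theorem. Section 4 records a consequence for separation, and Section 5 concludes. We write $y(S)=\sum_{j\in S}y_j$ and $z^+=\max\{z,0\}$. Integrals are oriented, so that $\int_a^b h=-\int_b^a h$.

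## 2 Flow cover inequalities

For disjoint arc sets $P,M$ and $0\le\rho\le c$, define the following convex function of $(x,y)$:

$$
\Phi_\rho(P,M):=\sum_{j\in P}(y_j-\rho x_j)^+-\sum_{j\in M}\min\{y_j,(c-\rho)x_j\}.
$$

Consider a single node with the constraint $y(N^+)-y(N^-)\le d$. A set $S^+\subseteq N^+$ is a *minimal flow cover* if $\lambda:=c|S^+|-d$ satisfies $0<\lambda<c$. With $\rho=c-\lambda$, its *lifted flow cover inequality* (see [1, Section 2]) is

$$
\sum_{j\in S^+}\big(y_j+\rho(1-x_j)\big)+\Phi_\rho(N^+\setminus S^+,N^-)\le d. \tag{1}
$$

The next estimate is the only tool we need.

**Proposition 1.** *Let $h:\mathbb R\to\{0,1\}$ be a step function of period $c$ with $\int_0^c h=c-\rho$. Suppose that $x_j\in\mathbb Z$ and $0\le y_j\le cx_j$ for all $j\in P\cup M$. If $a,b\in\mathbb R$ satisfy $y(P)-y(M)\le b-a$, then*

$$
\Phi_\rho(P,M)\le\int_a^b h.
$$

*Proof.* An interval $J$ of length $y_j$ lies in an interval of length $cx_j$, that is, of $x_j$ full periods. Hence $0\le\int_J h\le(c-\rho)x_j$ and $0\le\int_J(1-h)\le\rho x_j$. These two integrals sum to $y_j$, so

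$$
(y_j-\rho x_j)^+\le\int_J h\le\min\{y_j,(c-\rho)x_j\}. \tag{2}
$$

Start at $a$ and take the arcs in any order, moving right by $y_j$ if $j\in P$ and left by $y_j$ if $j\in M$. The walk ends at $e=a+y(P)-y(M)\le b$. By (2), the signed term of each arc in $\Phi_\rho(P,M)$ is at most the oriented integral of $h$ along its move. Adding gives $\Phi_\rho(P,M)\le\int_a^e h\le\int_a^b h$. □

*Remark 1.* Take $a=0$, $b=d$, and let $h$ be the periodic extension of the indicator of $[\rho,c)$. Proposition 1 gives $\Phi_\rho(N^+,N^-)\le d-\rho|S^+|$, which implies (1). For three-partitions we will also use the freedom to start the walk anywhere.

## 3 Three-partition analysis

### 3.1 Preliminaries

We keep the notation of [1]. The three sets of the partition are contracted to nodes $0$, $1$ and $2$. For $i=1,2$, the arcs from $0$ to $i$ form $N_i^+$, and those from $i$ to $0$ form $N_i^-$. The arcs from $1$ to $2$ form $N_{12}$, and those from $2$ to $1$ form $N_{21}$. Let $N$ be the union of these six sets, $n=|N|$ and $d_{12}=d_1+d_2$.

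The polytope $T_\le$ is the convex hull of the solutions of

$$
y(N_1^+)-y(N_1^-)-y(N_{12})+y(N_{21})\le d_1, \tag{3}
$$

$$
y(N_2^+)-y(N_2^-)+y(N_{12})-y(N_{21})\le d_2, \tag{4}
$$

$$
0\le y_j\le cx_j,\quad x_j\in\{0,1\},\qquad j\in N. \tag{5}
$$

Requiring equality in (3) and (4) gives the polytope $T\subseteq T_\le$.

### 3.2 Valid inequalities

**Definition 1** ([1]). Sets $S_1^+\subseteq N_1^+$, $S_2^+\subseteq N_2^+$ and $S_{12}\subseteq N_{12}$ form a *minimal three-partition flow cover* if $c|S_1^+|>d_1$ and both

$$
\lambda:=c|S_1^+\cup S_2^+|-d_{12}\qquad\text{and}\qquad\lambda_2:=c|S_2^+\cup S_{12}|-d_2
$$

lie strictly between $0$ and $c$.

The *three-partition flow cover inequalities* of such a cover [1, (8)] are

$$
\begin{aligned}
&\sum_{i=1,2}\Bigg[\sum_{j\in S_i^+}\big(y_j+\rho_i(1-x_j)\big)+\sum_{j\in N_i^+\setminus S_i^+}(y_j-\rho_ix_j)^+-\sum_{j\in N_i^-}\min\{y_j,(c-\rho_i)x_j\}\Bigg]\\
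&\quad+\sum_{j\in S_{12}}(\rho_2-\rho_1)(1-x_j)-\sum_{j\in N_{12}\setminus S_{12}}\min\{y_j,(\rho_2-\rho_1)x_j\}\\
&\quad+\sum_{j\in N_{21}}\big(y_j-(c-\rho_2+\rho_1)x_j\big)^+\ \le\ d_{12},
\end{aligned}\tag{6}
$$

where

$$
(\rho_1,\ \rho_2-\rho_1)=
\begin{cases}
\big(c-\lambda,\ (\lambda-\lambda_2)^+\big) & \text{for type 1},\\
\big((\lambda_2-\lambda)^+,\ c-\lambda_2\big) & \text{for type 2}.
\end{cases}
$$

**Theorem 1** ([1, Theorem 1]). *For every minimal three-partition flow cover, both types of inequality (6) hold on $T_\le$, and hence on $T$.*

*Proof.* Put

$$
\begin{aligned}
\Psi&:=\Phi_{\rho_1}(N_1^+,N_1^-)+\Phi_{\rho_2}(N_2^+,N_2^-)+\Phi_{c-\rho_2+\rho_1}(N_{21},N_{12}),\\
R&:=\rho_1|S_1^+|+\rho_2|S_2^+|+(\rho_2-\rho_1)|S_{12}|.
\end{aligned}
$$

An arc outside the cover has the same term in (6) as in $\Psi$. The terms of the arcs in $S_i^+$ and $S_{12}$ satisfy, respectively,

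$$
\begin{aligned}
y_j+\rho_i(1-x_j)&\le\rho_i+(y_j-\rho_ix_j)^+,\\
(\rho_2-\rho_1)(1-x_j)&\le(\rho_2-\rho_1)-\min\{y_j,(\rho_2-\rho_1)x_j\}.
\end{aligned}
$$

So the left-hand side of (6) is at most $\Psi+R$. Since $\Psi$ is convex, it suffices to prove

$$
\Psi\le d_{12}-R \tag{7}
$$

for every solution $(x,y)$ of (3)–(5).

**Two periodic functions.** Let $I=[0,c-\lambda)$ and $I_2=[0,c-\lambda_2)$. Let $f$ and $g$ be the functions of period $c$ given on $[0,c)$ by the indicators

$$
(f,g)=
\begin{cases}
(\mathbf 1_{I},\ \mathbf 1_{I_2\setminus I}) & \text{for type 1},\\
(\mathbf 1_{I\setminus I_2},\ \mathbf 1_{I_2}) & \text{for type 2}.
\end{cases}
$$

For either type, $f+g\le1$, $\int_0^c f=\rho_1$ and $\int_0^c g=\rho_2-\rho_1$. Moreover, $f$ vanishes on the last $\lambda$ units of each period, and $g$ on the last $\lambda_2$ units. By Definition 1, the intervals $[0,d_{12}+\lambda]$ and $[0,d_2+\lambda_2]$ consist of $|S_1^+\cup S_2^+|$ and $|S_2^+\cup S_{12}|$ full periods. Therefore

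$$
\int_0^{d_{12}}f+\int_0^{d_2}g=\rho_1|S_1^+\cup S_2^+|+(\rho_2-\rho_1)|S_2^+\cup S_{12}|=R. \tag{8}
$$

**Three walks.** Let $t=d_2+y(N_{21})-y(N_{12})$. The relations on the left below are (3), (4) and the definition of $t$. Proposition 1 turns each into the bound on its right:

$$
\begin{aligned}
y(N_1^+)-y(N_1^-)&\le d_{12}-t &&\Longrightarrow& \Phi_{\rho_1}(N_1^+,N_1^-)&\le\int_t^{d_{12}}(1-f),\\
y(N_2^+)-y(N_2^-)&\le t &&\Longrightarrow& \Phi_{\rho_2}(N_2^+,N_2^-)&\le\int_0^{t}(1-f-g),\\
y(N_{21})-y(N_{12})&= t-d_2 &&\Longrightarrow& \Phi_{c-\rho_2+\rho_1}(N_{21},N_{12})&\le\int_{d_2}^{t}g.
\end{aligned}
$$

When the three bounds are added, $t$ cancels, and (8) gives

$$
\Psi\le\int_0^{d_{12}}(1-f)-\int_0^{d_2}g=d_{12}-R. \qquad\square
$$

**Example 1.** We use the capacity and demands of [1, Example 1], namely $c=10$, $d_1=7$ and $d_2=15$. Take the cover $S_1^+=\{1,2\}$, $S_{12}=\{3\}$, $S_2^+=\{5\}$, so that $\lambda=8$ and $\lambda_2=5$. For type 1, the functions $f$ and $g$ mark $[0,2)$ and $[2,5)$ modulo $10$, and $R=12$.

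Open only the cover arcs, with $(y_1,y_2,y_3,y_5)=(10,2,5,10)$. Then $t=10$, and the three walks are $10\to20\to22$, $\ 0\to10$ and $15\to10$. Their integrals are $8$, $5$ and $-3$, which sum to $10=d_{12}-R$. All three bounds are tight at this point.

*Remark 2.* The two types differ only in whether the overlap $I\cap I_2$ is assigned to $f$ or to $g$. The order of $\lambda$ and $\lambda_2$ plays no role in the proof.

*Remark 3.* The proof does not use the condition $c|S_1^+|>d_1$, the signs of the demands, or the bounds $x_j\le1$. In particular, (6) and (7) remain valid when the $x_j$ are general nonnegative integers.

### 3.3 Comparison with earlier arguments

The superadditive function used in [1, Proposition 4], and attributed there to [4], is $z\mapsto\int_0^z h$ for a function $h$ as in Remark 1. Up to scaling, it is the usual mixed-integer rounding function. Proposition 1 is thus a translation-invariant form of a classical single-cut estimate. The simplification comes from letting the three walks meet at the point $t$ determined by the flow. Additivity of the integral then replaces all four lifting problems of [1].

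For type 1 with $\lambda>\lambda_2$, and for type 2 with $\lambda<\lambda_2$, the numbers $\rho_1$ and $\rho_2-\rho_1$ are, in some order, the smaller of the remainders $c-\lambda$, $c-\lambda_2$ and the gap between them. This is the coefficient pattern of the mixing inequalities of Günlük and Pochet [5]. A derivation by mixing would choose a branch of each maximum and minimum, build base inequalities with a common continuous part, and then invoke or reprove the mixing theorem. The proof above needs none of these steps.

Two further ideas are related. Writing flows as differences of positions on a line parallels the use of face potentials for planar flows [6]. Representing variables by subsets of an interval is the basis of Zuckerberg's method for convex hull proofs [13].

## 4 Separation

For a fixed three-partition, [1, Proposition 10] gives an $O(n\log n)$ separation algorithm for (6), which sorts the arcs in order to select a cover. This selection can be skipped if we accept any linear piece of (7) as a cut, whether or not it has the form (6).

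**Proposition 2.** *Fix a three-partition that has a minimal three-partition flow cover, and a point $(\bar x,\bar y)$. In $O(n)$ time one can find a linear inequality, valid for $T_\le$, whose violation at $(\bar x,\bar y)$ is at least that of every inequality (6).*

*Proof.* Every minimal cover has $|S_1^+\cup S_2^+|=\lceil d_{12}/c\rceil$ and $|S_2^+\cup S_{12}|=\lceil d_2/c\rceil$. These numbers determine $\lambda$ and $\lambda_2$. For each type they therefore determine $\rho_1$, $\rho_2$ and, by (8), $R$. So there is just one inequality (7) of each type.

The comparison at the start of the proof of Theorem 1 holds for all real $(x,y)$. Hence (7) is violated at least as much as any inequality (6) of the same type. Take the type with the larger violation, and replace each term of $\Psi$ by a linear branch that is active at $(\bar x,\bar y)$. The resulting linear function is at most $\Psi$ everywhere and equals it at $(\bar x,\bar y)$. The work is constant per arc. □

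## 5 Conclusion

For a common arc capacity, both types of three-partition flow cover inequalities follow by adding three instances of Proposition 1, one for each pair of nodes. Their coefficients $\rho_1$ and $\rho_2-\rho_1$ are the lengths of two disjoint intervals in one period. The argument relies on all arcs sharing that period, and it does not address unequal capacities.
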